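# A Short Proof of Optimality for Capacity-Constrained Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with finite memory must decide what to keep. Wen, Precup, Van Roy and Singh (2025) studied this decision in a linear-quadratic-Gaussian (LQG) prediction problem. They gave conditions under which an incrementally updated linear Gaussian agent predicts as well as any agent of equal capacity that can reread its whole history. We give a short, self-contained proof of their theorem. We add artificial noise to the prediction target until none of its variances lies below the water level. One identity then gives the lower bound, and one application of Bayes' rule shows that it is met. The same argument covers the steady state and removes an invertibility assumption. Its equality case shows that the resulting condition is also necessary.

## 1 Introduction

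A learning agent sees more than it can store, and whatever it discards is unavailable to its later updates. Wen et al. (2025) made this tension precise for LQG prediction by requiring that the agent state $S_t$ and the observation history $H_t$ satisfy

$$\mathbb I(S_t;H_t)\le B .$$

Their main theorem gives conditions under which a linear Gaussian agent is optimal and incremental updating costs nothing. A second theorem treats the steady state.

Most of the work in their proof lies in a relaxed problem, in which the agent may consult all of $H_t$. They reduce it to a Gaussian distortion-rate problem and solve the scalar case. They then pass to independent coordinates by the chain rule, solve a convex allocation problem through its optimality conditions, and rotate back. The agent is constructed twice, once for each theorem, and the steady-state cost is found by a separate trace computation.

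Our aim is to show that these steps can be avoided. Adding independent centered noise to the prediction target shifts every agent's loss by the same constant, so we are free to choose a convenient target. We choose one for which the optimal error is *isotropic*. No allocation across coordinates then remains to be optimized, and the optimal agent is read off from the equation

$$\text{prior precision}+\text{precision of the state}=\text{a multiple of the identity}.$$

Apart from the Kalman filter, the proof uses only basic properties of mutual information and the nonnegativity of relative entropy.

Section 2 discusses earlier work, and Section 3 states the problem. Sections 4 and 5 contain the entire proof of the main theorem, which is Corollary 3 below. Section 6 deduces the steady-state theorem. Section 7, on which nothing earlier depends, addresses a question that Wen et al. left open: whether their conditions are necessary. Section 8 concludes.

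## 2 Literature review

The closest work is Wen et al. (2025), which builds on the formulation of continual learning by Kumar et al. (2023). It contains the only earlier proof of the theorem that we know. We retain two of its ideas: comparing with a relaxed problem, and injecting just enough fresh noise at each update.

The relaxed problem is solved by classical reverse water-filling. The textbook derivation (Cover and Thomas, 2006, Section 10.3.3) takes the coordinatewise route described above. The dual method (Berger, 1971) instead exhibits a multiplier function and verifies an integral inequality for it, with different calculations above and below the water level. We need only the calculation behind the lower bound of Shannon (1959), which we carry out in full.

Replacing a hidden target by its conditional mean goes back to Dobrushin and Tsybakov (1962) and Wolf and Ziv (1970). Auxiliary noise appears in the converse of Ozarow (1980). Changing a covariance so that a simple bound becomes tight, without disturbing the optimizer, is the principle of *enhancement* (Weingarten et al., 2006; see Rahman and Wagner, 2011, for source coding). Our choice of target follows that principle. We have not seen it used to derive reverse water-filling, although it is elementary enough to be folklore.

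Finally, our condition compares two Gaussian experiments through their information matrices, as in Hansen and Torgersen (1974). The contraction we extract from it is the finite-dimensional case of the factorization of Douglas (1966). Neither result is assumed below.

## 3 Problem Formulation

### 3.1 Linear Gaussian sequential prediction

A latent state $\theta_t\in\mathbb R^d$ and observations $Y_t\in\mathbb R^m$ obey

$$\theta_{t+1}=A\theta_t+\omega_t,\qquad Y_t=C\theta_t+\nu_t .$$

Here $\theta_0$, the $\omega_t$ and the $\nu_t$ are independent centered Gaussians with covariances $\Sigma_0$, $\Sigma_\omega$ and $\Sigma_\nu$. We call these variables the *environment*. Write

$$H_t=(Y_1,\dots,Y_t),\qquad \bar\theta_t=\mathbb E[\theta_t\mid H_t],\qquad V_t=\operatorname{Cov}[\bar\theta_t].$$

We use the Kalman filter (Kalman, 1960) in the following form. The error $\theta_t-\bar\theta_t$ is independent of $H_t$ and has law $N(0,M_t)$. Moreover, $\bar\theta_0=0$ and

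$$\bar\theta_{t+1}=K_t\bar\theta_t+L_tY_{t+1}, \tag{1}$$

where

$$P_t=AM_tA^\top+\Sigma_\omega,\qquad L_t=P_tC^\top(CP_tC^\top+\Sigma_\nu)^{-1},\qquad K_t=(I-L_tC)A .$$

Given $H_t$, the observation $Y_{t+1}$ is Gaussian with covariance $CP_tC^\top+\Sigma_\nu$. As in Wen et al., this matrix is assumed invertible.

### 3.2 Capacity-constrained continual learning

An agent starts from $S_0=0$, draws $S_{t+1}$ from a kernel $p_t(\cdot\mid S_t,Y_{t+1})$, and draws its prediction $\hat\theta_t$ from a kernel $q_t(\cdot\mid S_t)$. States lie in standard Borel spaces, and the agent's random draws are independent of the environment. Its *loss* at time $t$ is $\mathbb E\|\theta_t-\hat\theta_t\|^2$, and its *cost* is the sum of the losses over $t=1,\dots,T$. Fix $0\le B<\infty$.

- The learning problem $\mathtt{C^3L}$-LQG minimizes the cost over agents that satisfy $\mathbb I(S_t;H_t)\le B$ for every $t$.
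- The relaxed problem $\mathtt{C^2P}$-LQG minimizes it over all randomized functions $\hat\theta_t$ of $H_t$ that satisfy $\mathbb I(\hat\theta_t;H_t)\le B$ for every $t$.

An agent is *linear Gaussian* if both of its kernels are linear maps plus independent, possibly degenerate, Gaussian noise. Information is measured in nats, as the formulas of Wen et al. require.

## 4 Capacity-constrained prediction

Fix a time $t$ and omit it from the notation. We first recall the quantities in which Wen et al. state their results. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $V$, and choose the *water level* $\gamma>0$ so that the numbers

$$B_i=\tfrac12\big[\log(\lambda_i/\gamma)\big]^+$$

sum to $B$. Their $\eta$ is $2\gamma$. Like them, we assume that such a level exists, as it does whenever $V\neq0$. The matrices $F$ and $\Psi$ share the eigenvectors of $V$ and have eigenvalues $1-e^{-2B_i}$ and $(1-e^{-2B_i})e^{-2B_i}\lambda_i$, respectively.

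Now let $W$ be the matrix $V$ with every eigenvalue below $\gamma$ raised to $\gamma$, and put

$$R=\big(\gamma^{-1}I-W^{-1}\big)^{1/2},\qquad c=\operatorname{tr}M+\sum_{i=1}^d\min\{\lambda_i,\gamma\}.$$

The eigenvalues of $W$ are $\max\{\lambda_i,\gamma\}=\gamma e^{2B_i}$, and $R$ vanishes in the directions that were raised. Hence

$$\tfrac12\log\det(W/\gamma)=B,\qquad R(W-V)=0,\qquad F=\gamma R^2,\qquad \Psi=\gamma^2R^2. \tag{2}$$

**Theorem 1 (Optimal prediction).**

*(a) Every prediction with $\mathbb I(\hat\theta;H)\le B$ has loss at least $c$.*

*(b) Let $S=R\bar\theta+Z$, where $Z\sim N(0,I)$ is independent of the environment. Then $\mathbb I(S;H)=B$, and the prediction $\hat\theta=\gamma RS$ has loss $c$.*

**Proof.** Draw $\zeta\sim N(0,W-V)$ independently of everything else, and take as a new target

$$X=\bar\theta+\zeta\sim N(0,W).$$

Both $\theta-\bar\theta$ and $\zeta$ are centered and independent of $(\bar\theta,\hat\theta)$. The losses for the targets $\theta$ and $X$ therefore differ by $\operatorname{tr}M-\operatorname{tr}(W-V)=c-d\gamma$. That is,

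$$\mathbb E\|\theta-\hat\theta\|^2-c=\mathbb E\|X-\hat\theta\|^2-d\gamma . \tag{3}$$

(a) We may assume that the loss is finite. Let $O$ be a randomized function of $H$ that determines $\hat\theta$ and satisfies $\mathbb I(O;H)\le B$. Here $O=\hat\theta$ suffices; Section 7 uses another choice. By data processing,

$$\mathbb I(O;X)\le \mathbb I(O;H,\zeta)=\mathbb I(O;H)\le B. \tag{4}$$

In particular, $X$ has a conditional density $f(\cdot\mid O)$. Let $f$ and $\varphi$ be the densities of $N(0,W)$ and $N(0,\gamma I)$, and take expectations in

$$\log\frac{f(X\mid O)}{f(X)}-\log\frac{f(X\mid O)}{\varphi(X-\hat\theta)}=\log\frac{\varphi(X-\hat\theta)}{f(X)} .$$

The first term gives $\mathbb I(O;X)$. The second gives the mean relative entropy $\Delta\ge0$ of $f(\cdot\mid O)$ with respect to $N(\hat\theta,\gamma I)$. By (2), the right side gives $B+\frac d2-\frac1{2\gamma}\mathbb E\|X-\hat\theta\|^2$. Combining this with (3),

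$$\mathbb E\|\theta-\hat\theta\|^2=c+2\gamma\big[B-\mathbb I(O;X)\big]+2\gamma\Delta\ \ge\ c. \tag{5}$$

(b) By (2), $R\zeta=0$ almost surely, so $S=RX+Z$. Since $W^{-1}+R^2=\gamma^{-1}I$, Bayes' rule gives

$$f(x\mid S)\ \propto\ \exp\Big(-\tfrac12x^\top W^{-1}x-\tfrac12\|S-Rx\|^2\Big)\ \propto\ \varphi(x-\gamma RS).$$

Thus $X$ given $S$ has law $N(\hat\theta,\gamma I)$. It follows that $\mathbb E\|X-\hat\theta\|^2=d\gamma$, so the loss is $c$ by (3). Subtracting the two Gaussian entropies gives $\mathbb I(S;X)=\frac12\log\det(W/\gamma)=B$. Finally, $\mathbb I(S;H)=\mathbb I(S;X)$, because $S$ depends on either variable only through $R\bar\theta=RX$. ∎

Since $\mathbb I(\hat\theta;H)\le\mathbb I(S;H)$, the optimal cost of $\mathtt{C^2P}$-LQG is $\sum_t c_t$. By (2), the prediction in (b) is $F\bar\theta$ plus $N(0,\Psi)$ noise, which is the solution found by Wen et al.

**Remark.** If $F$ is invertible, as their finite-horizon theorem assumes, then $W=V$ and $\zeta=0$. Part (a) is then just Shannon's lower bound. The artificial noise lets the same lines cover singular $F$ and singular $V$.

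## 5 Optimal linear Gaussian agent

It remains to maintain the state of Theorem 1(b) incrementally. The condition for doing so is

$$\|R_{t+1}K_tx\|\le\|R_tx\|\qquad\text{for all }x\in\operatorname{range}(V_t). \tag{$\star$}$$

It says that the next state must not separate two past histories more sharply than the current state does.

**Theorem 2 (Optimal linear Gaussian agent).** *If $(\star)$ holds for $t=1,\dots,T-1$, then a linear Gaussian agent is optimal for $\mathtt{C^3L}$-LQG. Its cost is $\sum_tc_t$, the optimal cost of $\mathtt{C^2P}$-LQG.*

**Proof.** Every feasible agent has $\mathbb I(\hat\theta_t;H_t)\le\mathbb I(S_t;H_t)\le B$. By Theorem 1(a), its cost is at least $\sum_tc_t$.

By $(\star)$, the rule $R_tx\mapsto R_{t+1}K_tx$, for $x\in\operatorname{range}(V_t)$, is a well-defined linear map of norm at most one. Extend it by zero on the orthogonal complement of its domain to obtain a matrix $G_t$ with $G_tG_t^\top\preceq I$. With independent $\xi_t\sim N(0,I)$, set $S_1=R_1L_0Y_1+\xi_1$ and

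$$S_{t+1}=G_tS_t+R_{t+1}L_tY_{t+1}+(I-G_tG_t^\top)^{1/2}\xi_{t+1},\qquad \hat\theta_t=\gamma_tR_tS_t . \tag{6}$$

Almost surely $\bar\theta_t\in\operatorname{range}(V_t)$, so $G_tR_t\bar\theta_t=R_{t+1}K_t\bar\theta_t$. Subtracting $R_{t+1}$ times (1) from (6), we find that $Z_t=S_t-R_t\bar\theta_t$ satisfies $Z_1=\xi_1$ and

$$Z_{t+1}=G_tZ_t+(I-G_tG_t^\top)^{1/2}\xi_{t+1}. \tag{7}$$

By induction, each $Z_t$ is $N(0,I)$ and independent of the environment. By Theorem 1(b), the agent is feasible and has loss $c_t$ at every time $t$. ∎

**Corollary 3 (Main theorem of Wen et al., 2025, Section 5).** *Suppose that every $F_t$ is invertible and that, for $t=1,\dots,T-1$,*

$$K_tF_t^{-1}\Psi_tF_t^{-1}K_t^\top\preceq F_{t+1}^{-1}\Psi_{t+1}F_{t+1}^{-1}. \tag{8}$$

*Then a linear Gaussian agent is optimal for $\mathtt{C^3L}$-LQG, and its cost equals the optimal cost of $\mathtt{C^2P}$-LQG.*

**Proof.** By (2), $F_t^{-1}\Psi_tF_t^{-1}=R_t^{-2}$. Thus (8) says that $R_{t+1}K_tR_t^{-1}$ has norm at most one. Since $V_t$ is invertible when $F_t$ is, this is exactly $(\star)$. ∎

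### 5.1 Scalar case

Let $d=m=1$ and $B>0$. Then $R_t^2=(e^{2B}-1)/V_t$, and $(\star)$ becomes $K_t^2V_t\le V_{t+1}$. This always holds. Indeed, $0\le1-L_tC\le1$ gives $K_t^2\le A^2$. Also $V_{t+1}\ge A^2V_t$, because $\mathbb E[\bar\theta_{t+1}\mid H_t]=A\bar\theta_t$.

## 6 Capacity-constrained continual learning in steady state

Suppose that all eigenvalues of $A$ lie in the open unit disc. In the steady state, the environment and the agent are stationary processes indexed by the integers, $H_t=(Y_s)_{s\le t}$, and the cost is the loss per step. The matrices $M$, $V$, $K$ and $L$ take their limiting values. Theorem 1 applies unchanged, so the relaxed optimum is

$$c=\operatorname{tr}M+\sum_{i=1}^d e^{-2B_i}\lambda_i .$$

Let the columns of $U_1$ be orthonormal eigenvectors of $V$ for the indices with $B_i>0$. Let $D$ be diagonal with the corresponding entries $e^{-2B_i}\lambda_i/(1-e^{-2B_i})$, and put $\bar K=U_1^\top KU_1$.

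**Corollary 4 (Wen et al., 2025, Section 6.2).** *Suppose that*

$$\text{(A)}\ \ \operatorname{range}(K^\top U_1)\subseteq\operatorname{range}(U_1)\qquad\text{and}\qquad\text{(B)}\ \ \bar KD\bar K^\top\preceq D .$$

*Then a linear Gaussian agent is optimal in the steady state, and its cost equals the relaxed optimum $c$.*

**Proof.** The entries of $D^{-1}$ are $\gamma^{-1}-\lambda_i^{-1}$, so $\|Rx\|=\|D^{-1/2}U_1^\top x\|$. Condition (A) says that $U_1^\top K=\bar KU_1^\top$. Condition (B) says that $D^{-1/2}\bar KD^{1/2}$ has norm at most one. Hence, for every $x$,

$$\|RKx\|=\big\|(D^{-1/2}\bar KD^{1/2})\,D^{-1/2}U_1^\top x\big\|\le\|Rx\|,$$

which gives $(\star)$. Define $G$ as in Theorem 2. The recursion (7) preserves $N(0,I)$, so it has a stationary solution with that marginal, independent of the environment. Then $S_t=R\bar\theta_t+Z_t$ obeys (6), and Theorem 1 shows that this agent is feasible and optimal. ∎

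## 7 Necessity of the condition

The identity (5) also determines when the lower bound is attained. We measure the overlap of two laws by their Hellinger affinity $\rho(Q,Q')=\int\sqrt{dQ\,dQ'}$. It equals one only if $Q=Q'$. By the Cauchy–Schwarz inequality, it cannot decrease when both laws pass through the same kernel.

**Theorem 5 (Necessity).** *If a feasible agent has losses $c_t$ and $c_{t+1}$ at times $t$ and $t+1$, then $(\star)$ holds at time $t$. Consequently, some feasible agent attains the optimal cost of $\mathtt{C^2P}$-LQG if and only if $(\star)$ holds for $t=1,\dots,T-1$.*

**Proof.** We first work at time $t$ and omit the subscript. Take $O=(S,\hat\theta)$ in the proof of Theorem 1(a). This is allowed because $\mathbb I(O;H)=\mathbb I(S;H)\le B$. Equality in (5) has two consequences:

1. We have $\Delta=0$, so $X$ given $O$ has law $N(\hat\theta,\gamma I)$.
2. Equality holds throughout (4), so by the chain rule $O$ is conditionally independent of $(H,\zeta)$ given $X$.

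Let $\mu$ be the law of $O$. By the first consequence, $\int\varphi(x-\hat\theta)\,d\mu=f(x)$ for almost every $x$, and by continuity for every $x$. Therefore

$$g_x=\frac{\varphi(x-\hat\theta)}{f(x)}$$

is a probability density with respect to $\mu$ for each $x$. The measure $Q_x=g_x\,\mu$ is the law of $O$ given $X=x$.

As a function of $x$, $\log g_x$ is an affine function minus $\frac12\|Rx\|^2$. Hence

$$\sqrt{g_xg_{x'}}=g_{(x+x')/2}\,\exp\big(-\tfrac18\|R(x-x')\|^2\big),$$

and integration gives

$$\rho(Q_x,Q_{x'})=\exp\big(-\tfrac18\|R(x-x')\|^2\big). \tag{9}$$

Since $R\zeta=0$, this implies $Q_X=Q_{\bar\theta}$. By the second consequence, $Q_{\bar\theta}$ is the law of $O$ given $(H,\zeta)$, and thus also given $H$.

The same reasoning at time $t+1$ yields a family $Q'_x$ that satisfies (9) with $R_{t+1}$. Let $\kappa_y$ be the agent's kernel from $O_t$ to $O_{t+1}$ when $Y_{t+1}=y$. Given $H_t$, the variable $O_t$ is independent of $Y_{t+1}$. Computing the law of $O_{t+1}$ given $H_{t+1}$ in two ways, we obtain

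$$Q'_{K_tx+L_ty}=Q_x\kappa_y$$

for almost every $(x,y)$ under the law of $(\bar\theta_t,Y_{t+1})$.

Because $Y_{t+1}$ has a positive density given $H_t$, that law has the same null sets as the product of $N(0,V_t)$ and Lebesgue measure. By Fubini's theorem, we can fix one $y$ for which the equality holds for $N(0,V_t)$-almost every $x$. For any two such points $x$ and $x'$, monotonicity of $\rho$ and (9) give

$$\|R_{t+1}K_t(x-x')\|\le\|R_t(x-x')\| .$$

These points are dense in $\operatorname{range}(V_t)$, which proves $(\star)$. The last assertion follows from Theorems 1(a) and 2. ∎

**Remark.** When every $F_t$ is invertible, (8) is therefore necessary for the conclusion of Corollary 3. Invertibility itself is not necessary. For example, if $A=0$ and $m<d$, then every $F_t$ is singular, while $(\star)$ holds because $K_t=0$.

**Remark.** The proof of Theorem 5 also applies in the steady state. If $V$ is invertible, $(\star)$ forces $K$ to preserve $\ker R=\ker U_1^\top$, which is (A). The calculation in Corollary 4, read backwards, then gives (B). So when $V$ is invertible, these two conditions are necessary for an agent to attain the relaxed optimum.

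## 8 Concluding Remarks

After a change of target, the optimality theorem of Wen et al. reduces to one relative-entropy identity, one Gaussian posterior and one linear recursion. These cover the finite horizon and the steady state together. They also lead to an exact criterion, $(\star)$, for an incremental agent to attain the relaxed cost. When $(\star)$ fails, we have not determined the optimal cost, nor whether a linear Gaussian agent is still optimal.
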